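# Order Optimal Bounds for One-Shot Federated Min-Max Learning over Non-Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study federated learning of a min-max objective. Each of $m$ machines draws $n$ Lipschitz losses $f(\theta,y)$ from an unknown distribution and sends one $B$-bit message. A server then seeks the $\theta\in[0,1]^d$ whose expected loss under the worst scenario $y$ is smallest. With a single scenario, the optimal error is known to be $\max\{(mn)^{-1/2},\,n^{-1/2}(mB)^{-1/d}\}$, up to logarithmic factors. We determine the optimal error, to the same accuracy, for $d\ge2$ and every compact metric space of scenarios. For large $n$, each additional scenario costs one dimension: with $k+1$ scenarios, the exponent $1/d$ becomes $1/(d+k)$. With a cube of scenarios, the federation does no better than one machine until $mB$ reaches $n^{d/2}$. We also determine the optimal error of arbitrary interactive protocols. It shows neither effect, and two rounds attain it.

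**Index Terms.** Federated learning, min-max optimization, communication complexity, non-convex optimization.

## I. Introduction

### A. General Background

Suppose that $m$ machines each hold $n$ random Lipschitz loss functions of a $d$-dimensional parameter, and that each may send $B$ bits to a server, once. Sharifnassab, Salehkaleybar and Golestani [1] showed that the smallest achievable excess loss is, up to logarithmic factors,
$$\max\big\{(mn)^{-1/2},\ n^{-1/2}(mB)^{-1/d}\big\}.\tag{1}$$

The factor $n^{-1/2}$ in the second term is remarkable, because $mB$ bits describe a Lipschitz function only to accuracy $(mB)^{-1/d}$. Their algorithm never describes the function to the accuracy (1). Inside a small cell, the sampling noise of a machine is nearly constant, and a constant does not move a minimizer. One candidate point per cell is therefore enough.

Many learning tasks instead minimize the worst of several expected losses, for example over subpopulations or perturbations of the data. The noise in a cell is then a different constant for each loss, and these constants do move the solution. We ask how much of (1) survives.

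### B. Our Contributions

We answer this question for every compact metric space of scenarios, both in one shot (Theorems 1 and 2) and with unrestricted interaction (Theorem 3). The table lists the main cases. Logarithmic factors are omitted, and the optimal error is the larger of the entry and $(mn)^{-1/2}$.

| Scenarios | One shot | Two or more rounds |
|---|---|---|
| One | $n^{-1/2}(mB)^{-1/d}$, from [1] | $n^{-1/2}(mB)^{-1/d}$ |
| $k+1$, with $k$ fixed | $\min\{n^{-1/2}(mB)^{-1/(d+k)},\ n^{-(1-k/d)_+/2}(mB)^{-1/d}\}$ | $n^{-1/2}(mB)^{-1/d}$ |
| The cube $[0,1]^q$ | $\min\{n^{-1/2},\ (n^{q/2}mB)^{-1/(d+q)}\}$ | $n^{-1/2}(mB)^{-1/(d+q)}$ |

For example, let $d=2$ and $n\ge m$, with $B$ polylogarithmic. A single loss can be minimized in one shot at the centralized rate $n^{-1/2}m^{-1/2}$. For the worse of two losses, the optimal rate is $n^{-1/2}m^{-1/3}$, and a second round restores the centralized rate.

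In general, one-shot communication multiplies the required number of bits by an explicit factor $\Gamma$. This factor counts the candidates per cell that a machine cannot rule out from its own data.

### C. Related Works

One-shot averaging for convex losses was analyzed in [2]. Multi-resolution estimators and matching lower bounds were developed for convex losses in [3] and for non-convex losses in [1], which is the closest work. We use the multi-resolution idea of these papers. For a single scenario we recover (1), with no improvement in the logarithms.

Worst-case objectives entered federated learning through agnostic federated learning [4]; see [5] for recent work on its communication cost. The number of rounds for strongly convex-concave problems with similar local data is studied in [6]. These works concern iterative methods. To our knowledge, the one-shot error of non-convex min-max learning has not been studied.

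Shamir [7] and Braverman et al. [8] proved communication lower bounds for finding one biased coordinate, the type of problem that underlies (1). Separations between one round and several are known for high-dimensional quadratics [9] and large-margin classification [10]. Ours holds in fixed dimension with identically distributed data, and has matching bounds on both sides.

Our proofs borrow several ideas. The one-shot lower bound reduces from the index problem [11], in the spirit of [9], and uses rejection sampling as in the simulation of private protocols in [12]. Lemma 2 is an elementary discrete relative of the constructions of Lipschitz images in [13]. The algorithm uses farthest-point ordering [14] and the bucketing construction of approximate Pareto sets [15]. The interactive lower bound uses a noisy version of the AND-OR problem of [16], and splits information over machines as in [8].

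### D. Outline

Section II gives the model. Sections III and IV present the one-shot lower and upper bounds, and Section V treats interaction. Sections VI–VIII prove the theorems, with the proofs of lemmas in the appendices. Section IX discusses limitations.

## II. Problem Definition

Fix $d\ge2$ and a compact metric space $(\mathcal Y,\rho)$ of *scenarios*, with diameter at most $1$. We write $\|\cdot\|$ for the maximum norm. The letters $c,C,C_1,\dots$ denote positive constants that depend only on $d$.

Let $\mathcal F$ be the class of functions on $[0,1]^d\times\mathcal Y$ that are $1$-Lipschitz for
$$\operatorname{dist}\big((\theta,y),(\theta',y')\big)=\|\theta-\theta'\|+\rho(y,y').$$
For an unknown distribution $P$ on $\mathcal F$ with integrable values, put
$$F(\theta,y)=\mathbb E_{f\sim P}f(\theta,y),\qquad R(\theta)=\max_{y\in\mathcal Y}F(\theta,y),\qquad R^*=\min_\theta R(\theta).$$
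The error of an estimate $\hat\theta$ is $R(\hat\theta)-R^*$. When $\mathcal Y$ is a point, this is the problem of [1] up to constants.

Each of the $m$ machines observes $n$ independent samples from $P$, and $F^i$ denotes the average of the samples of machine $i$. In a *one-shot estimator*, each machine sends one $B$-bit signal and the server outputs $\hat\theta$. Our lower bounds allow numbered machines and shared randomness. Our one-shot algorithm uses identical, unnumbered machines with private randomness. Computation is unrestricted.

## III. The Lower Bound

Choose any $y_0\in\mathcal Y$. For $j\ge1$, let $y_j$ be a point farthest from $\{y_0,\dots,y_{j-1}\}$, and let $r_j$ be its distance from that set. Then $1\ge r_1\ge r_2\ge\cdots$, with $r_j=0$ once a finite $\mathcal Y$ is exhausted.

For $h\in(0,1]$, let $k(h)$ be the number of $j\ge1$ with $r_j>h$. The points $y_0,\dots,y_{k(h)}$ are more than $h$ apart, and every scenario is within $h$ of one of them. Define
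$$\Gamma(h)=\min\Big\{n^{d/2},\ \prod_{j=1}^{k(h)}\min\big(\sqrt n,\ r_j/h\big)\Big\},$$
$$K_{\rm int}(h)=\big(k(h)+1\big)h^{-d},\qquad K_{\rm one}(h)=K_{\rm int}(h)\,\Gamma(h).$$
These will be the total numbers of bits needed for error $h/\sqrt n$ with and without interaction. For $\star\in\{\rm one,int\}$, let
$$h_\star=\inf\{h\in(0,1]:K_\star(h)\le mB\},\qquad \varepsilon_\star=\frac{\max(h_\star,\,m^{-1/2})}{\sqrt n}.$$
We have $K_\star(1)=1$. Since $d\ge2$, we also have
$$K_\star(h/\alpha)\ge\alpha^2K_\star(h)\qquad\text{for }\alpha\ge1.\tag{2}$$

**Theorem 1.** *For all $m,n,B\ge1$ and every one-shot estimator, there is a distribution $P$ for which*
$$\mathbb E\big[R(\hat\theta)-R^*\big]\ \ge\ \frac{c\,\varepsilon_{\rm one}}{\ln^4(2mn)}.$$

The proof is in Section VI. It builds losses in which every machine sees the same long bit string, while the position of the relevant bit is hidden in the noise.

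We evaluate the bound in two cases. If $\mathcal Y$ has $k+1$ points at mutual distance $1$, then for $h<1$,
$$K_{\rm one}(h)=(k+1)\,h^{-d}\min\{h^{-k},\ n^{\min(k,d)/2}\}.$$
Solving $K_{\rm one}(h)=mB$ gives the one-shot entry in the second row of the table.

If $\mathcal Y=[0,1]^q$ with $q\ge1$ fixed, then $k(h)+1$ has order $h^{-q}$. Moreover, $\Gamma(h)=n^{d/2}$ whenever $k(2h)\ge d\log_2n$, which holds for all $h$ below a constant multiple of $(\ln 2n)^{-1/q}$. Hence $h_{\rm one}$ equals $\min\{1,(n^{d/2}/mB)^{1/(d+q)}\}$ up to a logarithmic factor, which gives the third row.

**Corollary 1.** *Let $\mathcal Y$ be a fixed cube, or a set of at least $d\log_2n+1$ points at mutual distance $1$. If $mB\le n^{d/2}$, every one-shot estimator has worst-case expected error at least $n^{-1/2}/\operatorname{polylog}(2mn)$.*

## IV. Order Optimality of the Lower Bound and the MRE-MM Algorithm

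We now describe a multi-resolution estimator for min-max objectives, MRE-MM. Put
$$\omega=(mn)^{-1/2},\qquad L=\ln\big(8mn\,(k(\omega)+1)\big),\qquad \tau=C_1\sqrt{L/n}.$$
Let $h=2^{-t}$ be the smallest integer power of two that is at least $C_2L^2\max(h_{\rm one},m^{-1/2})$. Here $C_1$ and $C_2$ are sufficiently large. Every transmitted real number is rounded to accuracy $\omega$.

If $h\ge1$, each machine sends a minimizer of $\max_yF^i(\theta,y)$, and the server outputs any one of them. From now on assume $h<1$, and put
$$k=k(h),\qquad \delta=14\tau h,\qquad w=\lfloor\sqrt n\rfloor.$$

**Grids.** For $l=0,\dots,t$, let $G_l$ be the set of centers of the $2^{ld}$ dyadic cubes of side $2^{-l}$, and let
$$V_l=G_l\times\{y_0,\dots,y_{k(2^{-l})}\}.$$
The set $V_0$ is a single point $x_0$. For $l\ge1$, the *parent* $x'$ of $x\in V_l$ is a nearest point of $V_{l-1}$, so that $\operatorname{dist}(x,x')\le3\cdot2^{-l}$.

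The cubes of side $h$ are called *cells*. Split each cell into $w^d$ equal cubes, and call their centers *fine points*. Partition $\mathcal Y$ into sets $\mathcal Y_0,\dots,\mathcal Y_k$ by assigning each scenario to a nearest point among $y_0,\dots,y_k$. For a fine point $\theta$ in the cell with center $p$, let
$$\Delta^i(\theta,j)=\sup_{y\in\mathcal Y_j}F^i(\theta,y)-F^i(p,y_j).$$

**Short lists.** Let $\iota$ be the number of $j\in\{1,\dots,k\}$ with $5r_j/h\ge\sqrt n$. For $\iota<j\le k$, choose $j^-<j$ with $\rho(y_j,y_{j^-})=r_j$. Iterating $j\mapsto j^-$ leads to an index $o(j)\in\{0,\dots,\iota\}$, where $o(j)=j$ for $j\le\iota$.

A *guess* is a vector $(g_0,\dots,g_k)$ of integer multiples of $\delta$ such that
$$g_j=0\quad(j\le\iota),\qquad |g_j-g_{j^-}|\le\delta\,(r_j/h+1)\quad(j>\iota).$$
For each guess, machine $i$ forms the $1$-Lipschitz functions
$$\Phi_u(\theta)=\max_{j:\,o(j)=u}\Big[\sup_{y\in\mathcal Y_j}F^i(\theta,y)-g_j\Big],\qquad u=0,\dots,\iota.$$

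On a given cell, the range of each of $\Phi_1,\dots,\Phi_\iota$ can be partitioned into $w$ intervals of length at most $h/w$. This sorts the fine points of the cell into at most $w^\iota$ buckets. From each nonempty bucket, the machine keeps a point that minimizes $\Phi_0$. Its *short list* for the cell is the set of points kept, over all guesses.

**Signals.** Let $m'=\lfloor m/(2L)\rfloor$ and $Q=\lceil2L\,K_{\rm one}(h/5)/m'\rceil$. A signal has three parts.

- *Role.* The machine draws a uniform role from $\{1,\dots,m'\}$ and sends it.
- *Increments.* Form a fixed sequence in which each $x\in V_l$, for $1\le l\le t$, appears $4^{t-l}$ times consecutively. Deal this sequence cyclically to the roles. The machine sends $F^i(x)-F^i(x')$ for each $x$ dealt to its role.
- *Candidates.* The machine sends $Q$ independently drawn sub-signals. If $k\ge d\log_2n$, each is $(\theta,j,\Delta^i(\theta,j))$ for a uniform fine point $\theta$ and a uniform $j\in\{0,\dots,k\}$. Otherwise, it draws a uniform cell and a uniform $\theta$ from its short list for that cell, and sends $\theta$ with all $k+1$ values $\Delta^i(\theta,j)$.

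**Server.** For each role, the server keeps one uniformly chosen signal with that role. It sets $\hat F(x_0)=0$, and lets $\hat F(x)$ be $\hat F(x')$ plus the average increment received for $x$. For each fine point $\theta$ for which it holds a reported value $\hat\Delta(\theta,j)$ for every $j$, it computes
$$\hat R(\theta)=\max_{0\le j\le k}\big[\hat F(p,y_j)+\hat\Delta(\theta,j)\big],\tag{3}$$
where $p$ is the center of the cell of $\theta$. It outputs a minimizer of $\hat R$. If a role is missing or no point qualifies, the output is arbitrary.

**Theorem 2.** *If $B\ge CL^2$, the signals of MRE-MM have at most $B$ bits, and for every $P$,*
$$\mathbb E\big[R(\hat\theta)-R^*\big]\le CL^4\,\varepsilon_{\rm one}.$$

The proof is in Section VII. If $\mathcal Y$ has polynomial covering numbers, as in all rows of the table, then $L=O(\ln 2mn)$. Theorems 1 and 2 then match up to polylogarithmic factors in $mn$.

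## V. Optimal Bounds under Interaction

In an *interactive protocol*, the machines post bits one at a time on a board that everyone can read. The board and any shared randomness determine who speaks next, when the protocol ends, and the output. Feedback from the server is therefore free.

**Theorem 3.**

*(a) For every interactive protocol that posts at most $mB$ bits in total, there is a distribution $P$ for which*
$$\mathbb E[R(\hat\theta)-R^*]\ge c\,\varepsilon_{\rm int}/\sqrt{\ln2m}.$$

*(b) If $B\ge CL^2$, there is a two-round protocol, with at most $B$ bits per machine in total, such that for every $P$,*
$$\mathbb E[R(\hat\theta)-R^*]\le CL^4\,\varepsilon_{\rm int}.$$

The proof is in Section VIII. Solving $K_{\rm int}(h)=mB$ gives the last column of the table.

## VI. Proof of Theorem 1

We first construct losses whose solution reveals one bit of a long string. We then bound the length of such a string. The last subsection supplies the term $(mn)^{-1/2}$.

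### A. A class of distributions

We use two lemmas, both proved in Appendix A. The first lets us work on finite sets.

**Lemma 1.** *Let $S\subset[0,1]^d$ and $Y\subset\mathcal Y$ be finite and nonempty. There is a map $f\mapsto\tilde f$ from $1$-Lipschitz functions on $S\times Y$ to $\mathcal F$ with the following property. For every distribution of $f$, the error of any $\theta$ for the losses $\tilde f$ is at least half the error of a nearest point of $S$ in the min-max problem on $S\times Y$.*

The second places a box of any dimension inside a $d$-dimensional grid without shrinking distances.

**Lemma 2.** *Let $e_1,\dots,e_\ell\in\{1,\dots,W\}$ have sum at most $dW$, and let $A=\prod_{u=1}^\ell\{0,\dots,2^{e_u}-1\}$. There is a map $\chi:A\to\{0,\dots,W2^W\}^d$ with $\|\chi(a)-\chi(a')\|\ge\|a-a'\|+1$ for all $a\ne a'$.*

Put
$$\lambda=\ln(32m),\qquad h=\frac{h_{\rm one}}{2\sqrt{60\lambda}},\qquad k=k(h),\qquad Y=\{y_0,\dots,y_k\},$$
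$$W=\lfloor\log_2\sqrt n\rfloor+1,\qquad D=dW+1,\qquad \gamma=\frac{h}{48D^3\sqrt{n\lambda}}.$$
By (2),
$$K_{\rm one}(h)\ge60\lambda\,K_{\rm one}(h_{\rm one}/2)>60\lambda mB.\tag{4}$$

**Labels.** Start from $e_u=\min(W,\lceil\log_2(r_u/h)\rceil)$ for $u=1,\dots,k$. While their sum exceeds $dW$, decrease the last nonzero entry by one. Let $e_1,\dots,e_\ell$ be the remaining nonzero entries, and take $A$ and $\chi$ from Lemma 2. If $k=0$, then $A$ consists of one empty label. We have
$$\ell+1\le D,\qquad |A|\ge\Gamma(h),\qquad 0\le a_u\le2r_u/h\quad\text{for }a\in A.$$

**Sites.** Let $g=\lceil1/h\rceil$ and
$$\eta=\frac1{2g(W2^W+1)}\ge\frac h{12W\sqrt n}.$$
For $v\in\{0,\dots,g-1\}^d$, $a\in A$ and $b\in\{0,1\}$, the *site* $(v,a,b)$ is the point
$$v/g+\eta\big(\chi(a)+(b,0,\dots,0)\big)\in[0,1]^d.$$
Let $S$ be the set of sites. Sites with different $v$ are at least $1/(2g)\ge\max(h/4,\eta2^W)$ apart. Together with Lemma 2, this shows that any two distinct sites, with labels $a$ and $a'$, have distance at least
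$$\eta\max(1,\|a-a'\|).\tag{5}$$

**Scenario functions.** For $1\le u\le\ell$, define
$$\phi_u(y)=\max\big(0,\,1-\rho(y,y_u)/r_u\big),\qquad \psi_u=\phi_u-\frac1{\ell+1}\sum_{j=0}^{\ell}\phi_u(y_j).$$
Then $|\psi_u|\le1$, and $\psi_u$ is $(1/r_u)$-Lipschitz. We claim that for distinct $a,a'\in A$,
$$\max_{0\le j\le\ell}\ \sum_u(a_u-a'_u)\psi_u(y_j)\ge1/D.\tag{6}$$

Indeed, $\phi_u(y_u)=1$ and $\phi_u(y_j)=0$ for $j<u$. If $j$ is the first coordinate in which $a$ and $a'$ differ, the values of the sum in (6) at $y_j$ and $y_0$ therefore differ by at least $1$. The $\ell+1$ values add up to zero. So if their maximum is $M$, their minimum is at least $-\ell M$, and $(\ell+1)M\ge1$.

**Losses.** Let $\mathcal T$ be the set of triples $(v,a,j)$ with $0\le j\le k$. Then
$$|\mathcal T|=g^d|A|(k+1)\ge K_{\rm one}(h).\tag{7}$$
Fix a string $z\in\{0,1\}^{\mathcal T}$ and a *pointer* $T=(v^*,a^*,j^*)\in\mathcal T$. A sample is generated from independent $\pm1$ coins $\xi_u,\xi'_j,\xi''_v$ by
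$$f\big((v,a,b),y_j\big)=2\gamma D\sum_ua_u\psi_u(y_j)+\gamma\mathbf 1\{b\ne z_{v,a,j}\}+\frac1{4D}\sum_ur_u\xi_u\psi_u(y_j)+\frac h{16}\big(\xi'_j+\xi''_v\big).$$
The coins have means
$$\mathbb E\xi_u=-8\gamma D^2a^*_u/r_u,\qquad \mathbb E\xi'_{j^*}=16\gamma/h,\qquad \mathbb E\xi''_{v^*}=-32\gamma/h,$$
and all other coins are fair. The vector $\beta_T$ of means does not depend on $z$, and
$$n\|\beta_T\|_2^2\le\frac{n\gamma^2}{h^2}\big(256D^4\ell+1280\big)\le\frac{256D^5n\gamma^2}{h^2}\le\frac1{2\lambda}.\tag{8}$$

We check that every sample is $1$-Lipschitz in each argument.

- In the site, (5) shows that the first two terms together have constant at most $2\gamma D^2/\eta\le1/2$. The last term changes only with $v$, and by at most $h/8$, so it has constant at most $1/2$.
- In the scenario, the four terms have constants at most $4\gamma D^2/h$, $\gamma/h$, $1/4$ and $1/8$. Their sum is less than $1$.

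The expected loss is
$$F\big((v,a,b),y_j\big)=2\gamma D\sum_u(a_u-a_u^*)\psi_u(y_j)+\gamma\mathbf 1\{b\ne z_{v,a,j}\}+\gamma\mathbf 1\{j=j^*\}-2\gamma\mathbf 1\{v=v^*\}.$$
At the site $(v^*,a^*,z_T)$, its maximum over $j$ is $-\gamma$. At every other site the maximum is nonnegative. This follows from (6) if $a\ne a^*$, and from taking $j=j^*$ if $a=a^*$. Thus an output with error less than $\gamma$ on $S\times Y$ reveals $z_T$.

### B. Indexing with a hidden pointer

Consider the following abstract system. Every machine knows $z\in\{0,1\}^{\mathcal T}$. Machine $i$ also observes an array $X^i$ containing $n$ flips of each of finitely many coins, whose vector of means is $\beta_T$. All flips are independent. Each machine sends $B$ bits. The server is told $T$ and must output $z_T$. Shared randomness is allowed.

**Proposition 1.** *Suppose that $n\|\beta_T\|_2^2\le1/(2\lambda)$ for all $T$, where $\lambda=\ln(32m)$. If the server is correct with probability at least $3/4$ for every $(z,T)$, then $|\mathcal T|\le60\lambda mB$.*

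A machine in this system can build the samples of the previous subsection, extend them by Lemma 1, and run any one-shot estimator. The server rounds $\hat\theta$ to a nearest site and outputs its bit $b$.

By (4), (7), (8) and Proposition 1, this fails with probability more than $1/4$ for some $(z,T)$. By Lemma 1, the expected error for that pair is at least
$$\frac\gamma8\ \ge\ \frac{c\,h_{\rm one}}{\sqrt n\,\ln^4(2mn)}.\tag{9}$$

### C. Proof of Proposition 1

We turn the protocol into a single encoding of $z$ that serves all pointers at once.

Let $\mu_T$ be the law of $X^i$, let $\mu$ be its law when all coins are fair, and put $\Lambda_T=d\mu_T/d\mu$. The ratio $\Lambda_T$ is a product of factors $1+\beta\xi$, one for each flip $\xi$ with mean $\beta$. Hence $\ln\Lambda_T\le\sum\beta\xi$. Under $\mu_T$, this sum has mean $n\|\beta_T\|_2^2<0.15$. Since $\ln4>1.15$, Hoeffding's inequality gives
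$$\mu_T(\Lambda_T>4)\le\exp\Big(-\frac1{2n\|\beta_T\|_2^2}\Big)\le e^{-\lambda}.$$

Using shared randomness, draw $\lceil5\lambda\rceil$ independent arrays from $\mu$ for each machine. Let $\Pi$ list the signals that the machines would send on these arrays, given $z$. It has at most $6\lambda mB$ bits and does not depend on $T$.

A decoder who knows $T$ scans the arrays of each machine and accepts an array $X$ with probability $\frac14\Lambda_T(X)\mathbf 1\{\Lambda_T(X)\le4\}$. It selects the first accepted array, or the first array if none is accepted.

Each trial accepts with probability at least $1/5$, and an accepted array has law $\mu_T(\cdot\mid\Lambda_T\le4)$. The selected array is therefore within $2e^{-\lambda}$ of $\mu_T$ in total variation. The $m$ selections are independent, so their joint law is within $2me^{-\lambda}=1/16$ of $\mu_T^{\otimes m}$. Running the server on the corresponding signals recovers $z_T$ with probability at least $11/16$.

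Now let $z$ be uniform, and let $\Xi$ denote all the shared randomness. Independence of the bits and Fano's inequality [17] give, in bits,
$$6\lambda mB\ge I(z;\Pi\mid\Xi)\ge\sum_{T\in\mathcal T}I(z_T;\Pi\mid\Xi)\ge|\mathcal T|\big(1-H_2(5/16)\big)\ge|\mathcal T|/10,$$
where $H_2$ is the binary entropy. ∎

### D. The centralized lower bound

Take two sites $s_0,s_1$ at distance $1$ and one scenario. Let $f(s_b)=(-1)^b\xi/2$, where the coin $\xi$ has mean $\beta$ or $-\beta$, with $\beta=1/(4\sqrt{mn})$.

The two laws of all $mn$ flips have relative entropy at most $3mn\beta^2$. By Pinsker's inequality, their total variation distance is less than $1/3$. Under one of them, any estimator picks the wrong site with probability at least $1/3$, at cost $\beta$.

By Lemma 1, the worst-case expected error is at least $1/(24\sqrt{mn})$, even with unlimited communication. Together with (9), this proves Theorem 1. ∎

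## VII. Proof of Theorem 2

We return to the notation of Section IV, and write $Z^i=F^i-F$. The next three lemmas are proved in Appendix B.

**Lemma 3.** *If $B\ge CL^2$, every signal has at most $B$ bits. If $h<1$, the $4^{t-l}$ copies of each $x\in V_l$ are dealt to distinct roles.*

**Lemma 4.** *With probability at least $1-3e^{-L}$, the following hold. For every machine $i$ and all $x,\bar x\in[0,1]^d\times\mathcal Y$,*
$$|Z^i(x)-Z^i(\bar x)|\le\tau\big(\operatorname{dist}(x,\bar x)+12m^{-1/2}\big).\tag{10}$$
*If $h<1$, then in addition every role is taken, and*
$$|\hat F(x)-F(x)+F(x_0)|\le4L\tau h\qquad\text{for all }x\in V_t.\tag{11}$$

**Lemma 5.** *Every short list has at most $\Gamma(h/5)$ points. If (10) holds, then for every machine and every fine point $\theta$, the machine's short list for the cell of $\theta$ contains a point $\theta'$ with $R(\theta')\le R(\theta)+4\delta$.*

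Condition on samples, roles and retained machines for which the conclusions of Lemma 4 hold. If $h\ge1$, then (10) bounds the oscillation of $Z^i$ by $14\tau$, so the error is at most $14\tau+\omega\le15\tau h$. Suppose now that $h<1$.

*Every score is accurate.* If $\theta$ lies in the cell with center $p$ and $y\in\mathcal Y_j$, then (10) gives
$$|Z^i(\theta,y)-Z^i(p,y_j)|\le\delta.\tag{12}$$
Thus $F(p,y_j)+\Delta^i(\theta,j)$ is within $\delta$ of $\sup_{y\in\mathcal Y_j}F(\theta,y)$, whichever machine reports it. With (11) and $\omega\le\tau h$, every score (3) satisfies
$$|\hat R(\theta)-R(\theta)+F(x_0)|\le4L\tau h+\delta+\omega\le19L\tau h.\tag{13}$$

*Some good point is scored.* Since $R$ is $1$-Lipschitz and $h/w\le\delta$, there is a fine point $\theta^\circ$ with $R(\theta^\circ)\le R^*+\delta$. The retained signals contain $m'Q\ge2LK_{\rm one}(h/5)$ independent candidate draws.

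If $k<d\log_2n$, Lemma 5 shows that each draw gives a point with $R\le R^*+5\delta$ with probability at least $h^d/\Gamma(h/5)\ge1/K_{\rm one}(h/5)$. All draws fail with probability at most $e^{-2L}$.

If $k\ge d\log_2n$, then $\Gamma(h/5)=n^{d/2}$. This is trivial for $n=1$, and for $n\ge2$ the product defining $\Gamma(h/5)$ has at least $k$ factors of size at least $\sqrt2$. Each draw therefore hits a given pair $(\theta^\circ,j)$ with probability at least $1/K_{\rm one}(h/5)$. Some $j$ is missed with probability at most $(k+1)e^{-2L}\le e^{-L}$.

Altogether, with probability at least $1-4e^{-L}$, the error is at most
$$5\delta+38L\tau h\le CL^4\varepsilon_{\rm one}.$$
The error never exceeds $1$, and $4e^{-L}\le\varepsilon_{\rm one}$. This proves Theorem 2. ∎

## VIII. Proof of Theorem 3

### A. The two-round protocol

Use the parameters of Section IV, with $K_{\rm int}$ and $h_{\rm int}$ in place of $K_{\rm one}$ and $h_{\rm one}$. The case $h\ge1$ is unchanged.

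Otherwise, the machines first send their roles and increments, and the server announces $\hat F$ on $V_t$. The $h^{-d}$ cells are then dealt to the roles, at most $Q$ to each. For each of its cells, a machine minimizes (3) over all fine points of the cell, using its own values $\Delta^i$. It sends the minimizer and its score. The server outputs the point with the smallest score.

Lemmas 3 and 4 hold with the same proofs, and so does (13). Every fine point takes part in the comparison, including $\theta^\circ$. Part (b) follows as in Section VII. ∎

### B. The lower bound

By Section VI-D, we may assume that $h_{\rm int}>m^{-1/2}$. Put $h=h_{\rm int}/2$, $J=k(h)+1$ and $g=\lceil8/h\rceil$. Let $S$ be a grid of $N=g^d$ sites with spacing $1/g\ge h/9$. Then
$$64\le N\le(18\sqrt m)^d,\qquad NJ\ge64K_{\rm int}(h)>64mB.$$

For $s\in S$ and $0\le j<J$, let $f(s,y_j)=h\xi_{s,j}/18$, with independent $\pm1$ coins. This function is $1$-Lipschitz. We call the $J$ coins of site $s$ its *row*.

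Choose a map $\pi:S\to\{0,\dots,J-1\}$ and a site $s$ uniformly and independently. Give the coins $(s',\pi(s'))$ with $s'\ne s$ the mean
$$\beta=\frac{c_0}{\sqrt{n\ln(2mN)}},$$
and let all other coins be fair. Then $s$ is optimal, and every other site has error $\beta h/18$. By Lemma 1, it suffices to show that a protocol finds $s$ with probability at most $1/5$. By averaging, we may assume that the protocol is deterministic.

We first bound the likelihood ratios. Put $\kappa=1/10$. The next lemma is proved in Appendix C.

**Lemma 6.** *Let $\mu$ be the uniform law on $\{\pm1\}^n$. If the absolute constant $c_0$ is small enough, there is a law $\nu$ with $|d\nu/d\mu-1|\le\kappa$ that is within $1/(100mN)$, in total variation, of the law of $n$ flips with mean $\beta$.*

Use $\nu$ for every biased coin of every machine. This changes the success probability by at most $1/100$.

**Stopping the protocol.** Fix $s$ and the values of $\pi$ away from $s$. Let $\mathbb P_\circ$ be the resulting law of the data. Let $\mathbb P_j$ be the law in which coin $(s,j)$ is biased as well.

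The inputs that reach a node $v$ of the protocol tree form a product set $A_1^v\times\cdots\times A_m^v$. For reachable nodes, define
$$a_{ij}(v)=\frac{\mathbb P_j(A_i^v)}{\mathbb P_\circ(A_i^v)}\in[1-\kappa,1+\kappa],\qquad U(v)=\sum_{i,j}\big(a_{ij}(v)-1\big)^2.$$
Abort the protocol as soon as $U>\kappa^2J$, and let $V$ be the node at which it aborts or ends. We have $U=0$ at the root, and one step changes only one set $A_i^v$. Hence $U(V)\le2\kappa^2J$.

The weights $\mathbb P_\circ(V=v)\,a_{ij}(v)$ form the law of $V$ when coin $(s,j)$ is biased at machine $i$ only. Thus $\mathbb E_\circ a_{ij}(V)=1$. Using $-\ln a\le(1-a)+(a-1)^2$ for $a\ge1/2$, we obtain
$$\frac1J\sum_j\mathrm{KL}\big(\mathbb P_\circ^V\,\big\|\,\mathbb P_j^V\big)=-\frac1J\sum_{i,j}\mathbb E_\circ\ln a_{ij}(V)\le\frac{\mathbb E_\circ U(V)}J\le2\kappa^2,$$
where $\mathbb P^V$ denotes the law of $V$. The event that the protocol aborts or outputs $s$ is determined by $V$. Pinsker's inequality therefore gives
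$$\mathbb P_\circ(\text{output }s)\le\kappa+\frac1J\sum_j\big[\mathbb P_j(\text{output }s)+\mathbb P_j(\text{abort})\big].\tag{14}$$

**Aborting is rare.** Let $X_s^i$ be the data of machine $i$ in row $s$, with laws $\sigma_\circ$ and $\sigma_j$ under $\mathbb P_\circ$ and $\mathbb P_j$. Fix $i$ and $v$. Let $\varphi(x)$ be the probability of $A_i^v$ given $X_s^i=x$, which is the same under all these laws.

For a prior $\sigma$ on the row, the relative entropy of the posterior at $v$ with respect to $\sigma$ is
$$\mathcal K(\sigma)=\frac1{\mathbb E_\sigma\varphi}\ \min_{\alpha>0}\ \mathbb E_\sigma\big[\varphi\ln(\varphi/\alpha)-\varphi+\alpha\big].$$
The integrand is nonnegative, so $\mathcal K(\sigma_\circ)\le\frac{1+\kappa}{1-\kappa}\mathcal K(\sigma_j)$. This is the perturbation argument of Holley and Stroock [18].

Under $\mathbb P_\circ$, the number $a_{ij'}(v)$ is the posterior mean of $d\nu/d\mu$ at coin $(s,j')$, and the prior mean is $1$. By Pinsker's inequality, $(a_{ij'}(v)-1)^2$ is at most $2\kappa^2$ times the relative entropy of that coin's posterior with respect to $\mu$. Since $\sigma_\circ$ is a product measure, these relative entropies add up to at most $\mathcal K(\sigma_\circ)$. Hence
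$$\sum_{j'}\big(a_{ij'}(v)-1\big)^2\le2\kappa^2\mathcal K(\sigma_\circ)\le3\kappa^2\mathcal K(\sigma_j).$$

Let $\Pi$ be the full transcript, which determines $V$. Sum the last inequality over $i$, take the expectation at $v=V$ under $\mathbb P_j$, and apply Markov's inequality. With information in nats, this gives
$$\mathbb P_j(\text{abort})\le\frac3J\sum_iI_{\mathbb P_j}(X_s^i;\Pi).\tag{15}$$

**Averaging.** For $j=\pi(s)$, the law $\mathbb P_j$ is the law $\mathbb P_\pi$ in which every row $s'$ has its biased coin at $\pi(s')$. This law does not depend on $s$. Therefore $\sum_s\mathbb P_\pi(\text{output }s)\le1$. By independence of the rows and machines, also
$$\sum_{i,s}I_{\mathbb P_\pi}(X_s^i;\Pi)\le H(\Pi)\le mB.$$
Averaging (14) and (15) over $s$ and $\pi$, the success probability is at most
$$\frac1{100}+\kappa+\frac1N+\frac{3mB}{NJ}<\frac15.$$
This proves part (a). ∎

## IX. Discussions

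The rate (1) rests on a special property of minimization: one candidate per cell suffices. For a min-max objective the corresponding number is $\Gamma(h)$. It grows with the scenario space until it equals the number of fine points in a cell. Feedback reduces it to one again, and further rounds give no polynomial gain.

The one-shot lower bound also applies to constrained learning. In our hard instances with $k+1$ scenarios, the value $R^*$ is known in advance, so we may shift it to zero. Regard scenario $0$ as the objective and the others as constraints $F(\theta,j)\le0$. This problem is feasible, and its optimum is at most zero. The larger of the excess objective and the worst constraint violation is then at least $R(\hat\theta)$.

Our results have several limitations. The logarithmic factors are not sharp, and the upper bounds need $B\ge CL^2$, whereas [1] needs only $B$ of order $d\log mn$. The algorithms use exhaustive search, and the two-round protocol does not count downlink bits. We have not treated $d=1$. Finally, it is open how $\Gamma$ changes for smooth losses, where the slopes of the noise may matter as well as its values.

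## Appendix A. Proofs of Lemmas for the One-Shot Lower Bound

### A. Proof of Lemma 1

Let $\bar f(x)=\min_{\bar x\in S\times Y}[f(\bar x)+\operatorname{dist}(x,\bar x)]$ be the McShane extension of $f$. It is $1$-Lipschitz and agrees with $f$ on $S\times Y$. Set
$$\tilde f(\theta,y)=\tfrac12\Big[\bar f(\theta,y)+\min_{s\in S}\|\theta-s\|-\min_{y'\in Y}\rho(y,y')\Big].$$
Then $\tilde f\in\mathcal F$.

Moving $\theta$ to a nearest point of $S$ does not increase $\tilde f$, and moving $y$ to a nearest point of $Y$ does not decrease it. Both properties pass to $\mathbb E\tilde f$, which equals $\frac12\mathbb Ef$ on $S\times Y$. So on $S$ the extended worst-case loss is half the original one, and rounding $\theta$ to $S$ does not increase it. The lemma follows. ∎

### B. Proof of Lemma 2

Write the coordinates of $a$ in binary, and say that a digit of weight $2^l$ has level $l$. Give each of the $d$ target coordinates one slot at each level $0,\dots,W-1$. The number of digits of level at least $l$ is
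$$\sum_u(e_u-l)_+\le\sum_ue_u(1-l/W)\le d(W-l),$$
and the right side is the number of slots of level at least $l$. Matching digits to slots in decreasing order of level thus gives every digit a slot of at least its own level. Fill unused slots with zeros.

Define each coordinate of $\chi(a)$ as the weighted sum of its slots, with weight $(l+2)2^l$ at level $l$. The identity $\sum_{l'<l}(l'+2)2^{l'}=l2^l$ gives the stated range.

Let $l$ be the highest level at which a digit of $a$ differs from that of $a'$. Then $\|a-a'\|\le2^{l+1}-1$. In some target coordinate, the highest differing slot has level $l'\ge l$. That coordinate differs by at least $(l'+2)2^{l'}-l'2^{l'}\ge2^{l+1}$. ∎

## Appendix B. Proofs of Lemmas for the Upper Bound

### A. Proof of Lemma 3

If $h\ge1$, a signal has $O(L)$ bits. Let $h<1$. Then $h^{-2}\le m/(C_2^2L^4)$, which implies $t\le L$, $m'\ge m/(4L)$ and $4^{t-l}\le m'$. The last inequality proves the claim about distinct roles.

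Since $d\ge2$, the number of increments dealt is at most
$$\sum_{l=1}^t(k+1)2^{ld}4^{t-l}\le t(k+1)h^{-d}\le LK_{\rm int}(h/5).$$
So each role receives at most $Q$ of them.

Apply (2) with $\alpha=C_2L^2/10$. Since $h/(5\alpha)\ge2h_{\rm one}$, we get $K_{\rm one}(h/5)\le mB/\alpha^2$. Therefore
$$Q\le1+\frac{800B}{C_2^2L^2}.$$

There are at most $(mn)^{d/2}$ fine points, we have $k\le k(\omega)$, and all reported numbers lie in $[-2,2]$. A role, an increment or a candidate therefore takes at most $C_3L^2$ bits, where $C_3$ does not depend on $C_2$. The total, $(2Q+1)C_3L^2$, is at most $B$ when $C_2$ is large and $B\ge CL^2$. ∎

### B. Proof of Lemma 4

For fixed $i,x,\bar x$, Hoeffding's inequality gives
$$\Pr\big(|Z^i(x)-Z^i(\bar x)|>\tau\operatorname{dist}(x,\bar x)\big)\le2e^{-n\tau^2/2}=2e^{-C_1^2L/2}.$$
The product space has a $2\omega$-net with at most $\lceil1/\omega\rceil^d(k(\omega)+1)\le e^{dL}$ points. For large $C_1$, except with probability $e^{-L}$, no such deviation occurs for any machine and any pair of net points. As $Z^i$ is $2$-Lipschitz, arbitrary points then satisfy
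$$|Z^i(x)-Z^i(\bar x)|\le\tau\big(\operatorname{dist}(x,\bar x)+4\omega\big)+8\omega.$$
This implies (10), because $\omega\le m^{-1/2}\min(1,\tau)$.

Now let $h<1$. Some role is missing with probability at most $m'e^{-m/m'}\le e^{-L}$.

The choice of retained machines is independent of the samples. By Lemma 3, the average increment for $x\in V_l$ is, before rounding, a mean of $n4^{t-l}$ independent variables. Each has expectation $F(x)-F(x')$ and absolute value at most $3\cdot2^{-l}$. The mean deviates by more than $3\tau h$ with probability at most $2e^{-n\tau^2/2}$.

There are at most $2e^{dL}$ grid points over all levels. For large $C_1$, no such deviation occurs, except with probability $e^{-L}$. Summing along the chain of parents gives an error of at most $t(3\tau h+\omega)\le4L\tau h$, which is (11). ∎

### C. Proof of Lemma 5

Given $g_{j^-}$, there are at most $2r_j/h+3\le5r_j/h$ choices of $g_j$. Since the $r_j$ are nonincreasing, the length of a list is at most
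$$w^\iota\prod_{j=\iota+1}^k\frac{5r_j}h\le\prod_{j=1}^k\min\Big(\sqrt n,\frac{5r_j}h\Big).$$
It is also at most $w^d\le n^{d/2}$. Hence it is at most $\Gamma(h/5)$.

Assume (10), and fix a machine $i$ and a cell with center $p$. Put $\zeta_j=Z^i(p,y_j)$, and let $g_j$ be a multiple of $\delta$ nearest to $\zeta_j-\zeta_{o(j)}$. Then $g_j=0$ for $j\le\iota$. For $j>\iota$ we have $o(j)=o(j^-)$, so
$$|g_j-g_{j^-}|\le|\zeta_j-\zeta_{j^-}|+\delta\le\tau(r_j+12h)+\delta\le\delta(r_j/h+1).$$
Thus $g$ is a guess.

By (12), $|Z^i(\theta,y)-g_j-\zeta_{o(j)}|\le3\delta/2$ for all $\theta$ in the cell and all $y\in\mathcal Y_j$. For this guess, it follows that
$$\Big|R(\theta)-\max_{0\le u\le\iota}\big(\Phi_u(\theta)-\zeta_u\big)\Big|\le\frac{3\delta}2$$
throughout the cell.

Let $\theta'$ be the point kept from the bucket of the fine point $\theta$. Then $\Phi_0(\theta')\le\Phi_0(\theta)$. For $u\ge1$, we have $\Phi_u(\theta')\le\Phi_u(\theta)+h/w\le\Phi_u(\theta)+\delta$. Applying the last display at $\theta$ and $\theta'$ gives $R(\theta')\le R(\theta)+4\delta$. ∎

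## Appendix C. Proof of Lemma 6

Let $\mu_\beta$ be the law of $n$ flips with mean $\beta$, let $\Sigma$ be their sum, and put $E=\{|\beta\Sigma|\le\kappa/8\}$. For small $c_0$ we have $n\beta^2\le\kappa/16$. Hoeffding's inequality then shows that $E^c$ has probability at most $1/(100mN)$ under both $\mu$ and $\mu_\beta$.

Let $\nu$ equal $\mu$ on $E^c$, and equal $\mu(E)\,\mu_\beta(\cdot\mid E)$ on $E$. The laws $\nu$ and $\mu_\beta$ share mass at least $\min(\mu(E),\mu_\beta(E))$, which gives the bound on total variation.

Finally,
$$\beta\Sigma-n\beta^2\le\ln\frac{d\mu_\beta}{d\mu}\le\beta\Sigma,$$
so $|\ln(d\mu_\beta/d\mu)|\le\kappa/4$ on $E$. Since $N\ge64$, also $|\ln(\mu(E)/\mu_\beta(E))|\le\kappa/4$. Therefore $|\ln(d\nu/d\mu)|\le\kappa/2$ everywhere, which implies $|d\nu/d\mu-1|\le\kappa$. ∎
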